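# An Exact Step-Size Condition for the Projected Extragradient Method without Line Search in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected extragradient method is studied when its steps are prescribed in advance, up to a sufficiently small common factor. For nonincreasing prediction steps $\gamma_k$ and correction steps $\alpha_k\le\gamma_k$, a necessary and sufficient condition is obtained for convergence on all convex programs that have a saddle point and whose gradients have a given modulus of continuity $\omega$. For Hölder exponent $\nu\in(0,1)$, equal steps of order $k^{-a}$ work exactly when $(1-\nu)/2<a\le1/2$. Equal steps of order $k^{-1/2}$ work exactly when $\int_0^1\omega(t)^2\,dt/t<\infty$. It is also proved that every fixed schedule with $\alpha_k\le\gamma_k\le1$, $\gamma_k\to0$ and $\sum\alpha_k\gamma_k=\infty$ produces bounded, nonconvergent primal iterates on some continuously differentiable convex program with a Slater point and a unique multiplier.

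**Keywords:** convex programming; saddle points; extragradient; prescribed step sizes; modulus of continuity.

## 1 Introduction

We study the convex program

$$\min\{f(x)\mid x\in X,\ g_i(x)\le0,\ 1\le i\le m\},\tag{CP}$$

in which $X\subset\mathbb R^n$ is nonempty, closed and convex, and $f,g_1,\dots,g_m$ are convex $C^1$ functions on $\mathbb R^n$. Put

$$D=X\times\mathbb R^m_+,\qquad L(x,y)=f(x)+\sum_i y_ig_i(x),\qquad T=(\nabla_xL,-\nabla_yL).$$

The operator $T$ is continuous and monotone on $D$. The set $D^*$ of saddle points of $L$ consists of the $u^*\in D$ with $\langle T(u^*),u-u^*\rangle\ge0$ for all $u\in D$. Consequently

$$\langle T(u),u-u^*\rangle\ge0\qquad(u\in D,\ u^*\in D^*).\tag{1.1}$$

**Definition 1.1.** *A modulus is a bounded, continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. A program belongs to $\mathcal C_\omega$ if, on each bounded subset of $X$, the gradients of $f$ and the $g_i$ have modulus of continuity at most a constant times $\omega$. We set*

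$$\rho(\gamma)=\max\{p\ge0\mid p\le\omega(\gamma p)\},\qquad\gamma>0.$$

For the Hölder modulus $\omega_\nu(t)=\min\{t^\nu,1\}$ with $0<\nu<1$, one has $\rho(\gamma)=\gamma^{\nu/(1-\nu)}$ for $\gamma\le1$. For the Lipschitz modulus $\omega_1$, one has $\rho(\gamma)=0$ for $\gamma<1$.

Korpelevich [8] proved that the extragradient method converges with a small constant step if $T$ is Lipschitz continuous and $D^*\ne\emptyset$. Khobotov [7] chose the step adaptively. Sun [11] used backtracking to obtain convergence for every continuous $T$ of the above form with $D^*\neq\emptyset$, and showed that the iterates are bounded exactly when a saddle point exists.

For prescribed steps and Hölder operators, Nemirovski [9] bounded the gap of an averaged point, and Dang and Lan [4] bounded the smallest residual. These estimates do not decide whether the sequence converges. Hsieh et al. [6] gave sufficient conditions for convergence with two prescribed step sequences in the stochastic Lipschitz setting. Adaptive rules beyond the Lipschitz case are treated in [1, 12], and nonconvergence with vanishing steps is known for the subgradient method on nonconvex functions [10].

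This paper asks how much smoothness is needed for Sun's two conclusions to survive when the line search is removed. For $0<\alpha_k\le\gamma_k\le1$ with $\gamma_k$ nonincreasing, we prove that the suitably scaled steps give convergence on all programs of $\mathcal C_\omega$ with a saddle point if and only if

$$\sum_k\alpha_k\gamma_k=\infty\quad\text{and}\quad\sum_k\alpha_k\gamma_k\,\rho(\sigma\gamma_k)^2<\infty\ \text{ for some }\sigma>0.\tag{1.2}$$

Sufficiency follows from the usual quasi-Fejér argument. The main point is necessity, for which we know of no earlier result. For each $\omega$, a single program with two variables and one constraint defeats every such schedule for which the second condition fails. That program has no Slater point.

Section 5 shows that the failure also affects the primal iterates. In the Hölder case they need not approach the optimal set. For $C^1$ data, any fixed vanishing schedule with $\sum\alpha_k\gamma_k=\infty$ can make them oscillate even under Slater's condition. The same tools show that the adaptive rule of [1] can produce unbounded iterates on a solvable Hölder problem.

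## 2 Preliminaries and Lemmas

We write $P_Q$ for the Euclidean projection onto a nonempty closed convex set $Q$. Two known results will be used.

**Lemma 2.1** ([5]). *For $u\in Q$ and any vector $v$, the quotient $\|P_Q(u-\gamma v)-u\|/\gamma$ is nonincreasing in $\gamma>0$.*

**Lemma 2.2** ([2]). *Let $E\subset\mathbb R^n$ be compact, and let $h:E\to\mathbb R$ and $H:E\to\mathbb R^n$ be continuous. Suppose that*

$$h(x)\ge h(x')+\langle H(x'),x-x'\rangle\qquad(x,x'\in E),$$

*with equality only when $H(x)=H(x')$. Then $h$ extends to a convex $C^1$ function on $\mathbb R^n$ whose gradient on $E$ is $H$.*

Whitney's compatibility condition is automatic here, since the difference of the two sides lies between $0$ and $\langle H(x)-H(x'),x-x'\rangle$.

**Lemma 2.3.** *(i) The function $\rho$ is nondecreasing and tends to $0$ as $\gamma\to0$. Moreover,*

$$\min\{p,\rho(\gamma)\}\le\omega(\gamma p)\le\max\{p,\rho(\gamma)\}\qquad(p\ge0).\tag{2.1}$$

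*(ii) Given positive numbers $t_k$ and $\varepsilon_k$ with $\varepsilon_k\to0$, there is a modulus with $\omega(t_k)\ge\varepsilon_k$ for all $k$.*

*Proof.* (i) The concave function $p\mapsto\omega(\gamma p)-p$ is nonnegative on $[0,\rho(\gamma)]$, zero at $\rho(\gamma)$, and negative afterwards. Monotonicity of $\omega$ now gives (2.1) and the monotonicity of $\rho$. Also $\rho(\gamma)\le\omega(\gamma\sup\omega)\to0$.

(ii) Replace $t_k$ by $\min_{l\le k}t_l$ and $\varepsilon_k$ by $\sup_{l\ge k}\varepsilon_l$. Then take $\omega(t)=\sum_k(\varepsilon_k-\varepsilon_{k+1})\min\{1,t/t_k\}$. □

The next lemma is Korpelevich's estimate, written for two step sizes.

**Lemma 2.4.** *Let $u,z\in Q$, $0<\alpha\le\gamma$ and $\tau=\alpha/\gamma$. For any operator $T$ on $Q$, put*

$$\bar u=P_Q(u-\gamma T(u)),\quad u^+=P_Q(u-\alpha T(\bar u)),\quad d=\|\bar u-u\|,\quad\delta=\|T(\bar u)-T(u)\|.$$

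*Then*

$$\|u^+-z\|^2\le\|u-z\|^2-2\alpha\langle T(\bar u),\bar u-z\rangle-\tau(d^2-\gamma^2\delta^2).\tag{2.2}$$

*If $\delta\le C\omega(d)$ with $C>0$, then*

$$\gamma^2\delta^2\le\tfrac14d^2+C^2\gamma^2\rho(2C\gamma)^2.\tag{2.3}$$

*Proof.* The two projections give

$$\|u^+-z\|^2\le\|u-z\|^2-\|u-u^+\|^2+2\alpha\langle T(\bar u),z-u^+\rangle,$$

$$2\gamma\langle T(u),\bar u-u^+\rangle\le2\langle u-\bar u,\bar u-u^+\rangle=\|u-u^+\|^2-d^2-\|\bar u-u^+\|^2.$$

In addition,

$$2\gamma\langle T(\bar u)-T(u),\bar u-u^+\rangle\le\gamma^2\delta^2+\|\bar u-u^+\|^2.$$

Multiply the last two inequalities by $\tau\le1$ and add them to the first. This yields (2.2). For (2.3), apply (2.1) with $2C\gamma$ in place of $\gamma$ and $p=d/(2C\gamma)$. □

We now turn to lower bounds. They require a situation in which the predicted point cannot come close to the solution, whatever the steps are. Consider the triangle

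$$\Delta=\{(s,r)\mid-1\le s\le r\le1\}.$$

With $[\,\cdot\,]$ denoting truncation to $[-1,1]$, we have

$$P_\Delta(s,r)=\Big(\big[\min\{s,\tfrac{s+r}2\}\big],\ \big[\max\{r,\tfrac{s+r}2\}\big]\Big).\tag{2.4}$$

Indeed, for $s\le r$ the projection onto the square $[-1,1]^2$ lies in $\Delta$. For $s>r$ the nearest point of $\Delta$ lies on the diagonal.

Let $\varphi$ be an odd, continuous, nondecreasing function that is positive and concave on $(0,1]$. Put

$$\Phi(t)=\int_0^t\varphi,\qquad g_\varphi(s,r)=\Phi(s)+\tfrac18\Phi(r).$$

The function $g_\varphi$ is convex, and concavity of $\varphi$ gives $\Phi(t)\ge t\varphi(t)/2$ on $[0,1]$.

**Lemma 2.5.** *Let $0<\tau\le1$, $\kappa>0$ and $\lambda,\bar\lambda\in[\kappa,2\kappa]$. Assume that*

$$\bar\lambda\varphi(t')\le\lambda\varphi(t)\quad\text{whenever }0<t\le1,\ \ 0\le t'\le t-\lambda\varphi(t)/8.\tag{2.5}$$

*For $x=(s,r)\in\Delta$ with $s>0$, define*

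$$\bar x=(\bar s,\bar r)=P_\Delta(x-\lambda\nabla g_\varphi(x)),\qquad(s^+,r^+)=P_\Delta(x-\tau\bar\lambda\nabla g_\varphi(\bar x)).$$

*Then $\|\bar x\|_\infty\ge\min\{1,\kappa\varphi(s)/4\}$, and:*

*(i) if $\kappa\varphi(s)\ge2s$, then $s^+\ge\min\{1,(1+\tau/2)s\}$;*

*(ii) if $\kappa\varphi(s)<2s$, then $s^+>0$ and $\varphi(s^+)\ge\varphi(s)/8$.*

*Proof.* Denote the two points before projection by

$$(s_1,r_1)=\big(s-\lambda\varphi(s),\ r-\tfrac18\lambda\varphi(r)\big),\qquad(s_2,r_2)=\big(s-\tau\bar\lambda\varphi(\bar s),\ r-\tfrac18\tau\bar\lambda\varphi(\bar r)\big).$$

(i) Here $s_1\le-\kappa\varphi(s)/2$, so (2.4) gives

$$\bar s\le-\min\{1,\kappa\varphi(s)/2\}\le-s.$$

This proves the bound on $\bar x$. It also gives $s_2\ge s+\tau\kappa\varphi(s)\ge(1+2\tau)s$.

If $\bar r\le0$, then $r_2\ge r$. If $\bar r>0$, then $s_1<0$ forces $\bar r=r_1$, and (2.5) gives $\bar\lambda\varphi(\bar r)/8\le r-r_1\le r$. In both cases $r_2\ge(1-\tau)r\ge(1-\tau)s$. Hence $s_2$ and $(s_2+r_2)/2$ are at least $(1+\tau/2)s$, and (2.4) proves (i).

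(ii) By concavity, $\kappa\varphi(r)<2r$. Therefore $r/2\le r_1\le\bar r\le r$. It follows that $\bar r\ge s/2>\kappa\varphi(s)/4$ and $r_2\ge r/2\ge s/2$.

If $\varphi(\bar s)\le\varphi(s)/8$, then $s_2\ge s-\kappa\varphi(s)/4\ge s/2$, so $s^+\ge s/2$. Otherwise $0<\bar s\le s_1$, and (2.5) gives $s_2\ge s_1\ge\bar s$, so $s^+\ge\min\{\bar s,s/2\}$. Since $\varphi(s/2)\ge\varphi(s)/2$, the assertion follows in both cases. □

For a sequence $\gamma_k\in(0,1]$, write $\underline\gamma_k=\min_{l\le k}\gamma_l$.

**Lemma 2.6.** *Suppose that $\varphi\ge\omega$ on $[0,1]$. Let $x^k=(s^k,r^k)$ and $\bar x^k$ be generated by successive steps of the kind in Lemma 2.5, with $s^0>0$ and parameters $\kappa_k\ge\sigma_0\gamma_k$, where $\sigma_0>0$. Then there is $\sigma>0$ such that*

$$g_\varphi(\bar x^k)\ge\frac\sigma{16}\,\gamma_k\,\rho(\sigma\underline\gamma_k)^2\qquad\text{for all }k.\tag{2.6}$$

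*Proof.* Choose $\sigma\le\sigma_0/32$ so small that $\rho(\sigma)\le\varphi(s^0)$ and $\sigma\rho(\sigma)\le1$. The numbers $\rho_k=\rho(\sigma\underline\gamma_k)$ are nonincreasing.

By Lemma 2.5, all $s^k$ are positive, and $s^{k+1}\ge s^k$ in case (i). In case (ii), (2.1) gives

$$2s^k/\kappa_k>\varphi(s^k)\ge\omega(s^k)\ge\min\{2s^k/\kappa_k,\ \rho(\kappa_k/2)\}.$$

Hence $\varphi(s^k)\ge\rho(\kappa_k/2)\ge\rho_k$ and $\varphi(s^{k+1})\ge\rho_k/8$. By induction, $\varphi(s^k)\ge\rho_k/8$ for every $k$.

Lemma 2.5 now yields $\|\bar x^k\|_\infty\ge\sigma\gamma_k\rho_k$. Since $\varphi(\sigma\gamma_k\rho_k)\ge\omega(\sigma\underline\gamma_k\rho_k)=\rho_k$, we obtain

$$g_\varphi(\bar x^k)\ge\Phi(\sigma\gamma_k\rho_k)/8\ge\sigma\gamma_k\rho_k^2/16.\qquad\square$$

## 3 Algorithm

A *schedule* is a sequence of pairs $(\alpha_k,\gamma_k)$ with $0<\alpha_k\le\gamma_k\le1$. We write $\tau_k=\alpha_k/\gamma_k$.

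**Algorithm 1** Projected extragradient method with prescribed steps

**Input:** a schedule, a scale $\theta\in(0,1]$, and $u^0=(x^0,y^0)\in D$.

For $k=0,1,2,\dots$, compute

$$\bar u^k=P_D(u^k-\theta\gamma_kT(u^k)),\qquad u^{k+1}=P_D(u^k-\theta\alpha_kT(\bar u^k)).\tag{3.1}$$

**Definition 3.1.** *A schedule is admissible for $\omega$ if, for every program in $\mathcal C_\omega$ with $D^*\ne\emptyset$ and every $u^0\in D$, the sequence (3.1) converges to a point of $D^*$ for all sufficiently small $\theta$.*

**Remarks on the Algorithm**

(i) For $\alpha_k=\gamma_k$, (3.1) is the iteration of [11] without its line search. Shorter correction steps are those considered in [6].

(ii) The permitted scale may depend on the program and on $u^0$. It plays the role of the bound on the constant step in [8].

(iii) Inequality (2.3) explains the function $\rho$. For a step $\gamma$, a line-search test such as $\gamma^2\delta^2\le d^2/2$ can fail only when the residual $d/\gamma$ is below $2C\rho(2C\gamma)$. The second series in (1.2) bounds the total effect of ignoring these failures.

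## 4 Convergence Properties of the Algorithm

**Theorem 4.1.** *Every schedule satisfying (1.2) is admissible for $\omega$.*

*Proof.* Fix $z\in D^*$, put $R=\|u^0-z\|+1$, and let $B=\{u\in D\mid\|u-z\|\le R+1\}$. On bounded intervals, $t$ is at most a constant times $\omega(t)$. Hence there is $C>0$ with $\|T(u)-T(u')\|\le C\omega(\|u-u'\|)$ on $B$. Let $\theta$ be so small that

$$\theta\max_B\|T\|\le1,\qquad2C\theta\le\sigma,\qquad\sum_k\xi_k\le1,$$

where $\xi_k=C^2\theta^2\alpha_k\gamma_k\rho(\sigma\gamma_k)^2$.

If $\|u^k-z\|\le R$, then $\bar u^k\in B$. By (1.1) and Lemma 2.4,

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\tfrac34\tau_k\|\bar u^k-u^k\|^2+\xi_k\qquad(u^*\in D^*).\tag{4.1}$$

Induction with $u^*=z$ shows that $\|u^k-z\|\le R$ for all $k$. Summing (4.1) and using Lemma 2.1, we get

$$\sum_k\alpha_k\gamma_k\|u^k-P_D(u^k-T(u^k))\|^2<\infty.$$

Since $\sum\alpha_k\gamma_k=\infty$, some cluster point $u^*$ satisfies $u^*=P_D(u^*-T(u^*))$, and so lies in $D^*$. By (4.1) and $\sum\xi_k<\infty$, the sequence $\|u^k-u^*\|$ has a limit. This limit must be zero. □

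For the converse, take $\varphi(t)=t+\operatorname{sgn}(t)\,\omega(|t|)$ and consider the program

$$\min\{0\mid x\in\Delta,\ g_\varphi(x)\le0\}.\tag{4.2}$$

It belongs to $\mathcal C_\omega$, because $\omega$ is subadditive. Its only feasible point is the origin, and $(0,y)$ is a saddle point for every $y\ge0$. Let $M=\max_\Delta g_\varphi$.

**Theorem 4.2.** *Suppose that a schedule satisfies*

$$\sum_k\alpha_k\gamma_k\,\rho(\sigma\underline\gamma_k)^2=\infty\qquad\text{for every }\sigma>0.\tag{4.3}$$

*Apply Algorithm 1 to (4.2), with any $\theta\in(0,1]$ and any initial point with $s^0>0$ and $y^0\ge M+2$. Then $y^k\to\infty$.*

*Proof.* Since $g_\varphi\ge0$, we have

$$y^{k+1}=y^k+\theta\alpha_kg_\varphi(\bar x^k)\ge y^k.\tag{4.4}$$

Fix $k$ and write $\gamma=\theta\gamma_k$, $y=y^k$, $\bar y=\bar y^k$. Then $y\le\bar y\le y+\gamma M\le2y$ and $y^2\ge8M$. The primal step has the form in Lemma 2.5, with $\kappa=\lambda=\gamma y$ and $\bar\lambda=\gamma\bar y$.

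To verify (2.5), let $0\le t'\le t-\gamma y\varphi(t)/8$. As $\varphi(t)-\varphi(t')\ge t-t'$,

$$\bar y\varphi(t')\le y\varphi(t)-y(t-t')+\gamma M\varphi(t)\le y\varphi(t)-\gamma\varphi(t)\big(y^2/8-M\big)\le y\varphi(t).$$

Thus Lemma 2.6 applies with $\sigma_0=\theta y^0$. The conclusion follows from (2.6), (4.3) and (4.4). □

**Theorem 4.3.** *A schedule with nonincreasing $\gamma_k$ is admissible for $\omega$ if and only if it satisfies (1.2).*

*Proof.* **(Sufficiency).** This is Theorem 4.1.

**(Necessity).** Since $\underline\gamma_k=\gamma_k$, Theorem 4.2 shows that the second condition in (1.2) is necessary.

Suppose that $\sum\alpha_k\gamma_k<\infty$. The linear program $\min\{-t\mid t\in[-1,1],\ t\le0\}$ has the unique saddle point $(0,1)$. Put $\zeta=t+\mathrm i(y-1)$. While the projections are inactive,

$$\zeta^{k+1}=(1-\theta^2\alpha_k\gamma_k+\mathrm i\theta\alpha_k)\,\zeta^k.$$

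These factors are nonzero and have moduli in $[1-\theta^2\alpha_k\gamma_k,\,1]$. The prediction multiplies $|\zeta|$ by at most $\sqrt2$. So if $|\zeta^0|=1/2$, the projections are never active and $\inf_k|\zeta^k|>0$. □

**Remark 4.1.** *In the last example, for each $\theta$, at least one of the starting values $\zeta^0=1/2$ and $\zeta^0=\mathrm i/2$ gives $t^k\not\to0$. This is because the two sequences differ by the factor $\mathrm i$.*

**Corollary 4.1.** *Let $\alpha_k=\gamma_k=(k+1)^{-a}$ with $a\ge0$.*

*(i) For $0<\nu<1$, the schedule is admissible for $\omega_\nu$ if and only if $(1-\nu)/2<a\le1/2$.*

*(ii) For $a=1/2$, it is admissible for $\omega$ if and only if $\int_0^1\omega(t)^2\,dt/t<\infty$.*

*Proof.* Part (i) follows from $\rho(\gamma)=\gamma^{\nu/(1-\nu)}$. In (ii), monotonicity of $\rho$ makes (1.2) equivalent to $\int_0^1\rho(\gamma)^2\,d\gamma/\gamma<\infty$. Now use $\rho(\gamma)\le\omega(\gamma\sup\omega)$ and $\omega(\gamma^2)\le\max\{\gamma,\rho(\gamma)\}$. □

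The same condition decides whether boundedness remains a test for the existence of a saddle point.

**Corollary 4.2.** *Let $\gamma_k\downarrow0$ and $\sum\alpha_k\gamma_k=\infty$. Then (1.2) is necessary and sufficient for the following property: for every program in $\mathcal C_\omega$ and every $u^0\in D$, one has $D^*\ne\emptyset$ exactly when (3.1) is bounded for some $\theta\in(0,1]$.*

*Proof.* By Theorems 4.1 and 4.2, it remains to show that boundedness implies $D^*\ne\emptyset$. We use the standard averaging argument, as in [9]. If $u^k$ is bounded, so is $\bar u^k$. Monotonicity and (2.2) then give, for all $z\in D$,

$$2\theta\sum_{k\le K}\alpha_k\langle T(z),\bar u^k-z\rangle\le\|u^0-z\|^2+O\Big(\sum_{k\le K}\alpha_k\gamma_k\Big)=o\Big(\sum_{k\le K}\alpha_k\Big).$$

A cluster point $u^*$ of the $\alpha_k$-weighted averages of $\bar u^k$ therefore satisfies $\langle T(z),z-u^*\rangle\ge0$ on $D$. Letting $z$ tend to $u^*$ along segments in $D$ shows that $u^*\in D^*$. □

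**Corollary 4.3.** *No schedule, monotone or not, is admissible for every modulus.*

*Proof.* By the linear example above, we may assume $\sum\alpha_k\gamma_k=\infty$. Choose positive $\varepsilon_k\to0$ with $\sum\alpha_k\gamma_k\varepsilon_k^2=\infty$. Lemma 2.3 provides a modulus with $\omega(\underline\gamma_k\varepsilon_k/(k+1))\ge\varepsilon_k$. Then $\rho(\sigma\underline\gamma_k)\ge\varepsilon_k$ for $k\ge1/\sigma$, so Theorem 4.2 applies. □

## 5 Behavior of the Primal Iterates

Theorem 4.2 concerns the multiplier. For Hölder moduli, its growth is fast enough to destroy primal convergence as well.

**Theorem 5.1.** *Let $0<\nu<1$ and $p=(1+\nu)/(1-\nu)$, and let $\gamma_k$ be nonincreasing. Suppose that $\sum\alpha_k\gamma_k^p=\infty$. Apply Algorithm 1 to (4.2) with $\omega=\omega_\nu$, using any scale and initial point allowed in Theorem 4.2. Then $x^k$ does not converge to the unique feasible point.*

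*Proof.* Theorem 4.2 gives $y^k\to\infty$. Suppose that $x^k\to0$, and put

$$\kappa_k=\theta\gamma_ky^k,\qquad z_k=(s^k)^{1-\nu}/\kappa_k>0.$$

By (4.4), $\kappa_{k+1}/\kappa_k\le y^{k+1}/y^k\le1+\tau_kM/y^k\le2$.

For large $k$ we have $s^{k+1}<1$, so case (i) of Lemma 2.5 gives

$$\frac{z_{k+1}}{z_k}\ge\frac{(1+\tau_k/2)^{1-\nu}}{1+\tau_kM/y^k}\ge1.$$

In case (ii), the bounds $t^\nu\le\varphi(t)\le2t^\nu$ on $[0,1]$ give $z_k>1/2$ and $s^{k+1}\ge16^{-1/\nu}s^k$. Hence $z_{k+1}$ exceeds a fixed positive constant in that case. It follows that $\inf_kz_k>0$, and in particular $\kappa_k\to0$.

The bound on $\bar x$ in Lemma 2.5 now gives $\|\bar x^k\|_\infty\ge c\kappa_k^{1/(1-\nu)}$ for some $c>0$. By (4.4), there is $c'>0$ with

$$\frac{y^{k+1}-y^k}{(y^k)^p}\ge c'\alpha_k\gamma_k^p.$$

The left side is summable, since $y^{k+1}\le2y^k$ and $\int_1^\infty y^{-p}\,dy<\infty$. This is a contradiction. □

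Together with Remark 4.1, this shows that for Hölder moduli Theorem 4.3 remains true if Definition 3.1 asks only that the distance from $x^k$ to the optimal set tend to zero.

For $C^1$ data, primal convergence can fail even when the multipliers converge. In the next theorem the program depends on the actual steps, so we take $\theta=1$.

**Theorem 5.2.** *Let a schedule, not necessarily monotone, satisfy $\gamma_k\to0$ and $\sum\alpha_k\gamma_k=\infty$. There are a program (CP) with $n=4$, $m=1$, and an initial point, such that:*

*(i) $X$ is a compact box, Slater's condition holds, the multiplier is unique, and the optimal set is a segment of length $2$;*

*(ii) for $\theta=1$, the sequence $y^k$ converges to the multiplier, while the cluster set of $x^k$ is the whole optimal segment.*

*Proof.* We first show that a small forcing of the multiplier can drive a primal variable back and forth. We then generate this forcing by the prediction step itself.

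Let $x=(t,a,b,q)\in X=[-1,1]^2\times[0,1]^2$. The program will have the form

$$f(x)=-t+W(t,a)+\tfrac18b^2+h(b,q),\qquad g_1(x)=t+F(q).\tag{5.1}$$

Put $\varepsilon_j=10^{-5j}$ and $A_j=\varepsilon_j/1000$, and let

$$W(t,a)=\sum_{j\ge1}\frac{c_j}2\Big(t-A_j\big(2+(-1)^ja\big)\Big)_+^2,\qquad0\le c_j\le2^{-j}.$$

This function is convex and has a $2$-Lipschitz gradient. Its partial derivative $W_t$ satisfies $0\le W_t\le|t|$ for $|a|\le1$. The numbers $c_j$ and the functions $h,F$ are chosen below.

**Step 1. A forced system.** Put $w_k=\alpha_k\gamma_k$. Apply the extragradient step to $(y-1)t+W(t,a)$, with $a\in[-1,1]$ and with $t,y$ unconstrained. Then add $w_ke_k$ to $y^{k+1}$, where $0<e_k\le\varepsilon_1$. Write

$$\zeta^k=t^k+\mathrm i(y^k-1),\qquad\hat\zeta^k=\bar t^k+\mathrm i(\bar y^k-1).$$

The recursion reads

$$\hat\zeta^k=\zeta^k+\gamma_k\big(\mathrm i\zeta^k-W_t(t^k,a^k)\big),\qquad\zeta^{k+1}=\mu_k\zeta^k+\mathrm iw_ke_k-p_k,\tag{5.2}$$

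where

$$\mu_k=1-w_k+\mathrm i\alpha_k,\qquad p_k=\alpha_kW_t(\bar t^k,\bar a^k)+\mathrm iw_kW_t(t^k,a^k).$$

We have $1-w_k\le|\mu_k|\le1$, $|\hat\zeta^k|\le3|\zeta^k|$ and $|\zeta^{k+1}|\le7|\zeta^k|+e_k$.

Start from $\zeta^0=0$ and $a^0=0$. Choose $k_0$ with $\gamma_k\le1/6$ for $k\ge k_0$, and set $e_k=8^{-k_0}\varepsilon_1$ for $k<k_0$. Then $|\zeta^k|\le\varepsilon_1$ for $k\le k_0$.

The operator of the unforced system is monotone and $3$-Lipschitz, and it vanishes at $(t,a,y)=(0,a^k,1)$. Moreover $W_t\le|t|\le|\mathrm i\zeta-W_t|$, so $|\hat\zeta^k-\zeta^k|\ge\gamma_k|\zeta^k|/2$. For $k\ge k_0$, (2.2) therefore shows that the unforced step multiplies $|\zeta^k|^2$ by at most $1-3w_k/16$. Thus

$$|\zeta^{k+1}|\le(1-w_k/11)|\zeta^k|+w_ke_k.$$

Since $\sum w_k=\infty$, for every choice of the $c_j$ we obtain

$$\sup_k|\zeta^k|\le11\varepsilon_1,\qquad\limsup_k|\zeta^k|\le11\limsup_ke_k.\tag{5.3}$$

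**Step 2. Driving $a$ to an endpoint.** Suppose that $c_j>0$ and $c_l=0$ for $l>j$, and that the $e_k$ are fixed for $k<k_{j-1}$, where $k_{j-1}\ge k_0$. We claim that they can be continued with values in $\{\varepsilon_j/2,\varepsilon_j\}$ so that $a^{k_j}=(-1)^j$ for some $k_j>k_{j-1}$.

Divide the remaining indices into consecutive blocks $I=\{J,\dots,K-1\}$ with $1/4\le\sum_Iw_k\le1/2$. Within a block put $M_k=\prod_{k<l<K}\mu_l$, so that $1/2\le|M_k|\le1$. By (5.2),

$$\zeta^K=\Big(\prod_{k\in I}\mu_k\Big)\zeta^J+\mathrm i\sum_{k\in I}M_kw_ke_k-\sum_{k\in I}M_kp_k.\tag{5.4}$$

Take $e_k=(3+\chi_k)\varepsilon_j/4$ with $\chi_k=\pm1$. Using the signs of either the real parts or the imaginary parts of the $M_k$, we can achieve

$$\Big|\sum_IM_kw_k\chi_k\Big|\ge\frac12\sum_I|M_k|w_k\ge\frac1{16}.$$

After reversing all these signs if necessary, the sum of the first two terms in (5.4) has modulus at least $\varepsilon_j/64$. Make this choice in each block in turn.

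Assume that $a^k\ne(-1)^j$ for all $k>k_{j-1}$. By (5.3), eventually $|t^k|,|\bar t^k|\le36\varepsilon_j$. This is less than $A_l$ for every $l<j$, so only the $j$th term of $W$ is then active. Hence

$$a^{k+1}=a^k+(-1)^jA_j\alpha_kW_t(\bar t^k,\bar a^k)$$

for large $k$, and therefore

$$\sum_k\alpha_kW_t(\bar t^k,\bar a^k)<\infty.\tag{5.5}$$

As $\nabla W$ is Lipschitz, $|p_k|\le2\alpha_kW_t(\bar t^k,\bar a^k)+O(w_k\gamma_k)$. So $\sum_I|p_k|\to0$ along the blocks, and $|\zeta^K|\ge\varepsilon_j/100$ at the end of every sufficiently late block.

Starting at such a $K$, follow the iteration until $\psi_k=\sum_{K\le l<k}\alpha_l$ first exceeds $2\pi$. On this range, both $\sum w_k$ and $\sum|p_k|$ tend to zero as $K\to\infty$. Since $|\mu_k-\exp(\mathrm i\alpha_k)|\le2w_k$, we have uniformly on the range

$$\hat\zeta^k=\exp(\mathrm i\psi_k)\,\zeta^K+o(1).$$

The real part of $\exp(\mathrm i\psi)\zeta^K$ is at least $\varepsilon_j/200$ on an arc of length $2\pi/3$, and $\alpha_k\to0$. So for large $K$, the indices in this range with $\bar t^k\ge4A_j$ have total weight $\sum\alpha_k\ge1$. At each of them $W_t(\bar t^k,\bar a^k)\ge c_jA_j$. Every tail of (5.5) is thus at least $c_jA_j$, which is impossible. The claim follows.

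**Step 3. Alternating the direction.** For fixed forcing, each iterate depends continuously on $(c_j)\in\ell^1$. We proceed by induction, keeping coefficients not yet chosen equal to zero. At stage $j$, choose $c_j\in(0,2^{-j}]$ so small that the inequalities

$$(-1)^la^{k_l}>1-1/l\qquad(1\le l<j)$$

are preserved. Then use Step 2 to obtain $k_j$, and fix $e_k$ for $k_{j-1}\le k<k_j$.

For the resulting infinite sum $W$, continuity gives $(-1)^ja^{k_j}\ge1-1/j$ for all $j$. Since $a^{k+1}-a^k\to0$, the cluster set of $a^k$ is $[-1,1]$. Also $e_k\to0$, so $\zeta^k\to0$ by (5.3).

**Step 4. Generating the forcing.** By Lemma 2.3, choose a modulus with $\omega(\gamma_k\sqrt{e_k})\ge2\sqrt{e_k}$, and set $F(q)=\int_0^{|q|}\omega$. Then $F(\gamma_k\sqrt{e_k})\ge\gamma_ke_k$. Hence there is $\beta_k\in(0,\sqrt{e_k}]$ such that $\bar q^k=\gamma_k\beta_k$ satisfies

$$F(\bar q^k)=\gamma_ke_k.\tag{5.6}$$

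We construct $h$ by convex interpolation, a technique used for other counterexamples in [3]. Starting from $b^0=1$, define

$$\bar b^k=b^k-\gamma_k(b^k/4+\eta_k),\qquad b^{k+1}=b^k-\alpha_k\bar b^k/4,\qquad h_k=\eta_k\alpha_kb^k/16.$$

Here $\eta_k>0$ is chosen smaller than $b^k/4$, than every $h_l$ with $l<k$, and than every $\beta_k\bar q^l$ with $l\le k$. Then $b^k/2\le\bar b^k\le b^k$ and $0<b^{k+1}\le(1-\alpha_k/8)b^k$, so $b^k\to0$.

Let $E$ consist of the origin and all the points $(b^k,0)$ and $(\bar b^k,\bar q^k)$. At $(b^k,0)$ prescribe the value $h_k$ and the gradient $(\eta_k,-\beta_k)$. At the other points prescribe value and gradient zero. The set $E$ is compact, and these data are continuous at its only accumulation point, the origin.

The prescribed tangent plane at $(b^k,0)$ is

$$\ell_k(b,q)=\eta_k\big(b-(1-\alpha_k/16)b^k\big)-\beta_kq.$$

It is negative at the origin and at all points with index $l>k$, because there $b\le b^{k+1}$. By the choice of $\eta_k$, it is negative at $(\bar b^l,\bar q^l)$ for $l\le k$, and less than $h_l$ at $(b^l,0)$ for $l<k$. The zero plane lies below all prescribed values and meets them only at points with zero gradient. Lemma 2.2 therefore gives a convex $C^1$ function $h$ with these data. Since $h(0)=0$ and $\nabla h(0)=0$, it is nonnegative.

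Now run Algorithm 1 on (5.1) from $x^0=(0,0,1,0)$ and $y^0=1$. Suppose that the $(b,q)$-coordinates at step $k$ are $(b^k,0)$. Since $F'(0)=0$, the prediction sends them to $(\bar b^k,\bar q^k)$. There $\nabla h=0$ and $F'>0$, so the correction and projection give $(b^{k+1},0)$. By $F(0)=0$ and (5.6), the coordinates $(t,a,y)$ follow the forced system. The bounds $|t|\le1$ and $y\ge0$ are never active, by (5.3). This proves the stated behavior of the iterates.

Finally, every feasible point satisfies $f\ge-t+b^2/8\ge F(q)+b^2/8$. So the optimal set is $\{(0,a,0,0)\mid|a|\le1\}$. Stationarity in $t$ shows that the multiplier is $1$, and an interior point of $X$ with $t=-1/2$ and small $q$ is a Slater point. □

Lemma 2.6 does not depend on how the steps were selected, so it also applies to adaptive rules. In the Euclidean case, the rule of [1] is

$$\alpha_k=\gamma_k=\Big(1+\sum_{l<k}\delta_l^2\Big)^{-1/2},\qquad\delta_l=\|T(\bar u^l)-T(u^l)\|,\qquad\theta=1.\tag{5.7}$$

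**Theorem 5.3.** *Let $0<\nu<1$ and $\varphi(t)=\operatorname{sgn}(t)|t|^\nu$. On $D=\Delta\times[1,\infty)$, let $T=\nabla f$, where $f(s,r,v)=v^{-\nu}g_\varphi(s,r)$. Then $f$ is convex and attains its minimum on $D$, and $T$ is bounded and $\nu$-Hölder on $D$. Nevertheless, if $s^0>0$, the iterates (3.1) with steps (5.7) satisfy $v^k\to\infty$.*

*Proof.* The function $f=v\,g_\varphi(s/v,r/v)$ is a perspective of a convex function, and it is minimal at the points $(0,0,v)$. Differentiation gives the assertions about $T$.

Since $\nu g_\varphi\le1$ on $\Delta$, we have $v^k\le\bar v^k\le2v^k$. Moreover,

$$v^{k+1}=v^k+\nu\gamma_k(\bar v^k)^{-1-\nu}g_\varphi(\bar s^k,\bar r^k).$$

The $(s,r)$-step is that of Lemma 2.5, with $\lambda=\gamma_k(v^k)^{-\nu}$ and $\kappa=\bar\lambda=\gamma_k(\bar v^k)^{-\nu}$. Condition (2.5) holds because $\bar\lambda\le\lambda$.

Suppose that the nondecreasing sequence $v^k$ is bounded. Lemma 2.6 gives $\sum\gamma_k^{2/(1-\nu)}<\infty$, so $\gamma_k\to0$. The last terms in (2.3) are then summable. Summing (2.2) at a minimizer gives $\sum\|\bar u^k-u^k\|^2<\infty$, and (2.3) gives $\sum\gamma_k^2\delta_k^2<\infty$. But

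$$\gamma_{k+1}^{-2}=\gamma_k^{-2}(1+\gamma_k^2\delta_k^2),$$

so $\inf_k\gamma_k>0$, a contradiction. □

**Remark 5.1.** *Theorem 3 in the arXiv version of [1] asserts convergence of these iterates for bounded operators under a strict coherence hypothesis. We read that hypothesis with the sign appropriate to monotone problems: $\langle T(u),u-u^*\rangle>0$ whenever $u^*$ is a solution and $u$ is not. It then holds in Theorem 5.3, so convergence to a single point needs a further assumption.*

In summary, a suitably scaled schedule with nonincreasing prediction steps can replace the line search of [11] on $\mathcal C_\omega$ exactly when (1.2) holds. When the second condition fails, a large value of $\|u^k\|$ is no longer evidence that saddle points are absent. For nonmonotone prediction steps, Theorems 4.1 and 4.2 leave a gap, which we have not closed.

## References

[1] K. Antonakopoulos, E. V. Belmega, and P. Mertikopoulos. Adaptive extra-gradient methods for min-max optimization and games. In *International Conference on Learning Representations*, 2021. arXiv:2010.12100.

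[2] D. Azagra and C. Mudarra. Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. *Proceedings of the London Mathematical Society*, 114:133–158, 2017.

[3] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022.

[4] C. D. Dang and G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Computational Optimization and Applications*, 60:277–310, 2015.

[5] E. M. Gafni and D. P. Bertsekas. Two-metric projection methods for constrained optimization. *SIAM Journal on Control and Optimization*, 22:936–964, 1984.

[6] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling. In *Advances in Neural Information Processing Systems 33*, 2020. arXiv:2003.10162.

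[7] E. N. Khobotov. Modification of the extra-gradient method for solving variational inequalities and certain optimization problems. *USSR Computational Mathematics and Mathematical Physics*, 27(5):120–127, 1987.

[8] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

[9] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15:229–251, 2004.

[10] R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699, 2020.

[11] D. Sun. Projected extragradient method for finding saddle points of general convex programming. *Journal of Qufu Normal University*, 19(4):10–17, 1993.

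[12] T. Yoon, S. Choudhury, E. Greenberg, and N. Loizou. Polyak-type extragradient methods for monotone root-finding problems. arXiv:2609.26581, 2026.
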